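# Random Neural Networks That Fit Data Tune Themselves to the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoenholz, Pennington and Sohl-Dickstein mapped a random neural network onto a one-dimensional lattice model in which the loss is only a boundary condition. They analyzed the bulk with that boundary removed. We ask whether the boundary can change the bulk, and prove that it can for tanh networks of fixed, large width in the ordered phase. As the depth $L$ grows, there is a first-order transition at a coupling to the data proportional to $L$. Below it, the network outputs a constant and keeps its negative Lyapunov exponent. Above it, and at zero temperature, the network fits the data and its top Lyapunov exponent vanishes throughout the bulk. The partition function is then of order $L^{-3/2}e^{-IL}$, with a rate $I$ that does not depend on the data. The logarithmic distance between any two training inputs, followed through the layers and rescaled by $\sqrt L$, converges to a Brownian excursion.

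## 1 Introduction

A deep random network is ordered or chaotic according to whether nearby inputs approach or leave each other as they propagate (Poole et al., 2016). Signals travel far only near the line between these phases, and this has become a rule for choosing the variance of the weights (Schoenholz et al., 2017a). Much less is known about the phase of a network that has been made to fit data.

Schoenholz et al. (2017b) introduced an ensemble in which this can be made precise. It weights random networks by their loss, with a coupling $J_D$, and it is exactly a lattice model on the chain of layers. Since the loss touches only the last site, they set $J_D=0$ and closed the chain into a ring, with boundary effects to be added once the bulk was understood. They left large $J_D$ open. Here we ask whether a network that fits data has the same bulk as one that does not.

Several lines of work come close. At infinite width, the evidence favors critical hyperparameters, but the data leave the hidden layers unchanged (Roberts et al., 2022, §6.3). Fischer et al. (2024) relate the finite-width adaptation of kernels to fluctuations of the prior. At large depth, the posterior is known exactly for linear networks (Hanin and Zlokapa, 2023). It has also been analyzed for nonlinearities that are weakened as the network grows (Hanin and Zlokapa, 2024; Hanin and Jiang, 2026). Jacot (2023) showed that deep homogeneous networks of nearly minimal norm have a few singular values near one in most layers. Yoshino (2020) used replicas to describe constraints spreading from the boundaries of a deep perceptron, in analogy with wetting. For untrained networks placed on the finite-width critical line, Caesar (2026) describes the distance between two inputs by a random walk without drift.

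We keep the nonlinearity and the width fixed, start anywhere in the ordered phase, and let the depth grow. We show that fitting the data moves the whole bulk exactly to the edge of chaos, and we find the fluctuations about this state. To our knowledge, neither was known.

## 2 Background

We first recall the ordered phase. A layer is the map $F(a)=\phi(Wa+b)$ on $\mathbb R^N$, with $\phi=\tanh$. The entries of $W$ and $b$ are independent centered Gaussians of variances $\kappa^2=\sigma_w^2/N$ and $\sigma_b^2>0$. Let $\xi$ be a standard Gaussian. At infinite width, the variance of the pre-activations follows the map
$$q\mapsto\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(\sqrt q\,\xi)^2 .$$
This map is increasing and its ratio to $q$ is decreasing, so all orbits converge to one fixed point $q^*$. With $\chi(q)=\sigma_w^2\,\mathbb E\,\phi'(\sqrt q\,\xi)^2$, the ordered phase is the region $\chi(q^*)<1$.

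At finite width the growth of a perturbation is random. Let $A_{k,l}$ be the Jacobian from layer $k$ to layer $l$ along the trajectory of an input. For $v\ne0$ and $\theta>-1$ define
$$m(\theta)=\lim_{n\to\infty}\big(\mathbb E|A_{0,n}v|^\theta\big)^{1/n}.$$
This function is analytic and log-convex, and it depends on neither the input nor $v$. The Lyapunov exponent is $\lambda=m'(0)$. Our standing assumption is
$$m'(1)<0. \tag{1}$$
It holds at every point of the ordered phase once $N$ is large enough (Result 1). It implies that $\lambda<0$ and that $m$ has a unique minimizer $p>1$. We set
$$I=-\log m(p)>0,\qquad s^2=(\log m)''(p).$$

We also need a picture from statistical physics. Consider an interface of length $L$, pinned at both ends above a wall that does not bind it. Its partition function carries a factor $L^{-3/2}$. Its height, divided by $\sqrt L$, converges to a multiple of the normalized Brownian excursion $\mathbf e$ (Deuschel et al., 2005; Caravenna and Chaumont, 2013). The same power, together with the minimum of a moment function, governs the survival of weakly subcritical branching processes in random environment (Afanasyev et al., 2012). These two models guided our result.

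## 3 A Transition Driven by the Boundary

Fix $M\ge2$ distinct inputs $x_i\in\mathbb R^N$ and distinct targets $t_i\in\mathbb R$. Let $a_i^0=x_i$ and $a_i^l=\phi(W^la_i^{l-1}+b^l)$ for $1\le l\le L+1$, with independent layers. The output is $f(x_i)=w\cdot a_i^{L+1}+b$, where $(w,b)$ is distributed as one row of a layer. Write $\mathbb P$ for this prior, and put
$$\mathcal L_D=\sum_i(f(x_i)-t_i)^2,\qquad \mathcal L_0=\min_{c\in\mathbb R}\sum_i(c-t_i)^2 .$$
The ensemble of Schoenholz et al. (2017b) at coupling $J_D=jL$, and its normalized partition function, are
$$\mathbb P_j\propto e^{-J_D\mathcal L_D/2}\,\mathbb P,\qquad Z=(J_D/2\pi)^{M/2}\,\mathbb E\,e^{-J_D\mathcal L_D/2}.$$
Integrating out $(w,b)$ weights the hidden layers by the density at $t$ of a centered Gaussian with covariance
$$\Sigma+J_D^{-1}\mathrm{Id},\qquad \Sigma_{ik}=\kappa^2\,a_i^{L+1}\cdot a_k^{L+1}+\sigma_b^2 . \tag{2}$$
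This also defines $\mathbb P_j$ and $Z$ for $j=\infty$, the ensemble of networks with zero loss.

**Main Result.** *Assume (1) and $N\ge16M^2$, and let $j_c=2I/\mathcal L_0$. Fix $0<u<u'<1$, and let $A=A_{\lfloor uL\rfloor,\lfloor u'L\rfloor}$ be the Jacobian along any training input. The following hold under $\mathbb P_j$ as $L\to\infty$.*

*If $0<j<j_c$, then $-L^{-1}\log Z\to j\mathcal L_0/2$, and in probability*
$$\mathcal L_D\to\mathcal L_0,\qquad \frac{\log\|A\|}{(u'-u)L}\to\lambda<0 .$$

*If $j_c<j\le\infty$, then $\mathcal L_D\to0$ in probability, and:*

1. *$Z$ lies between two positive constant multiples of $L^{-3/2}e^{-IL}$.*
2. *In distribution for the uniform norm, with one excursion common to all pairs $i\ne k$,*
$$\left(\frac{-\log\big|a_i^{\lfloor \tau L\rfloor}-a_k^{\lfloor \tau L\rfloor}\big|}{s\sqrt L}\right)_{0\le\tau\le1}\Longrightarrow\ \mathbf e .$$
3. *Jointly with this, $\log\|A\|/(s\sqrt L)\Rightarrow\mathbf e(u)-\mathbf e(u')$. With probability tending to one, all singular values of $A$ except the largest are exponentially small in $L$.*

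The proof is in the appendix. The free energy per layer is $\min(j\mathcal L_0/2,\,I)$, so the transition is of first order. Across it, the Lyapunov exponent of every macroscopic stretch of the bulk jumps from $\lambda$ to zero. Exactly one direction becomes marginal, whatever the number of inputs.

## 4 The Bulk of a Network That Fits

A network that fits must keep its inputs distinguishable, but this alone does not force criticality. The network could turn chaotic and hold the inputs a finite distance apart. It could also contract as usual and undo the contraction near the output. The Main Result excludes both.

The reason is that there is a distance $d$ between activations for which
$$\mathbb E\,d(F(a),F(a'))^p\le e^{-I}d(a,a')^p .$$
Thus no way of keeping two inputs apart costs less than $I$ per layer. The inequality is strict at every positive distance and becomes an equality for infinitesimal ones. The cheapest networks therefore let their inputs come very close together and carry the difference in the linear regime.

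Let $G_l$ be the factor by which layer $l$ stretches this small difference. The new bulk is the lattice model of one input and one tangent vector, with the additional energy
$$-p\sum_l\log G_l .$$
We call it the *tilted chain*; its transition kernel is defined in appendix 6.2. Since $p$ minimizes $m$, the stationary mean of $\log G_l$ in this chain is zero.

**Corollary 1.** *Let $j>j_c$, and let $e^l$ be the direction of $a_2^l-a_1^l$. The empirical distribution of $(a_1^l,e^l)$ over the layers converges in probability to the stationary law of the tilted chain. This law depends on neither the data nor $j$.*

The long wavelength behavior of $X(l)=-\log|a_1^l-a_2^l|$ is that of a massless field above a wall,
$$U[X]=\frac1{2s^2}\int_0^L dl\,\Big(\frac{\partial X}{\partial l}\Big)^2,\qquad X\ge0,\quad X(0)=X(L)=0 .$$
The wall comes from the saturation of $\tanh$. In the middle of the network, all training inputs lie within $e^{-c\sqrt L}$ of each other, with $c$ random and of order one.

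## 5 Discussion

The ordered bulk of the $J_D=0$ theory persists up to couplings of order $L$, but only while the network fails to fit. A network that fits has a different bulk, which is critical although $\sigma_w$ and $\sigma_b$ were never tuned. The rate $I$ is the price per layer, in log evidence, of starting away from the edge of chaos.

The theorem concerns equilibrium as $L\to\infty$ at fixed $N$. It does not say that gradient descent reaches this state, and our constants are not uniform in $N$. We have not treated $j=j_c$ or the window in which $\lambda<0\le m'(1)$. In that window the convexity argument behind the distance $d$ fails, and we do not know whether the wall can bind the interface.

## 6 Appendix

We abbreviate $m=m(p)=e^{-I}$ and $\epsilon_n=n^{-3/2}m^n$. Let $\Omega=[-1,1]^N$. Let $\mathcal B$ be a closed ball, of diameter $D$, that contains $\Omega$ and the inputs in its interior. Positive constants $c,C$ never depend on the depth or on the starting state.

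### 6.1 Theoretical Results on a Single Layer

For $a\in\mathcal B$ and a unit vector $e$, put $z=Wa+b$ and $g=We/\kappa$. The pairs $(z_\alpha,g_\alpha)$ are independent Gaussians with covariance
$$\begin{pmatrix}\kappa^2|a|^2+\sigma_b^2&\kappa\,a\cdot e\\ \kappa\,a\cdot e&1\end{pmatrix},\tag{3}$$
whose determinant is at least $\sigma_b^2$. Write $a'=\phi(z)$ and $F'(a)e=\kappa\,\phi'(z)\odot g=Ge'$, with $|e'|=1$ and $G>0$. Then
$$\kappa e^{-2|z|}|g|\le G\le\kappa|g|. \tag{4}$$

**Result 1.** *The function $m(\theta)$ is analytic and log-convex, it tends to infinity with $\theta$, and $\mathbb E|A_{0,n}v|^\theta\asymp m(\theta)^n|v|^\theta$ uniformly on $\mathcal B$. If $\chi(q^*)<1$, then (1) holds for all large $N$. Under (1) there are norms $\|\cdot\|_a$, Lipschitz in $a\in\mathcal B$ and uniformly equivalent to the Euclidean norm, such that*
$$\mathbb E\,\|F'(a)v\|_{F(a)}^p=m\,\|v\|_a^p. \tag{5}$$

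*Proof.* Consider the operator $\mathcal T_\theta h(a,e)=\mathbb E[G^\theta h(a',e')]$ on $C(\Omega\times S^{N-1})$. By (4) it is analytic in $\theta>-1$. The point $(a,e)$ enters only through (3), so $\mathcal T_\theta$ maps bounded sets to uniformly Lipschitz sets and is compact. It is strongly positive, because $(a',e')$ has a positive density on the interior.

By the Krein–Rutman theorem, $\mathcal T_\theta$ has a simple, strictly dominant eigenvalue $m(\theta)$, which is therefore analytic. Moreover $m(\theta)^{-n}\mathcal T_\theta^n1$ converges uniformly to a positive eigenfunction. One more application of $\mathcal T_\theta$ extends this convergence to $a\in\mathcal B$, with a Lipschitz limit.

Log-convexity is Hölder's inequality. Since $\mathbb P(G\ge2)\ge c$ from every state, $m(\theta)\ge c2^\theta$ for $\theta>0$. The norms are
$$\|v\|_a=\lim_{n\to\infty}\big(m^{-n}\,\mathbb E|A_{0,n}v|^p\big)^{1/p},$$
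with the trajectory started at $a$. They satisfy the triangle inequality because $p>1$.

Now let $N\to\infty$ with $n$ and $\theta>0$ fixed. Given the previous layer, $G^2$ is the average of the $N$ independent terms $\sigma_w^2\phi'(z_\alpha)^2g_\alpha^2$. Their mean is at most $\chi(q)$, where $q$ is the variance of $z_\alpha$. Indeed, $\phi'(z_\alpha)^2$ decreases with $|z_\alpha|$, while $\mathbb E[g_\alpha^2\mid z_\alpha]$ is nondecreasing in $|z_\alpha|$ and has mean one. The law of large numbers and (4) give
$$\limsup_N m(\theta)^n\le\limsup_N\|\mathcal T_\theta^n1\|_\infty\le\sup_{q_1}\prod_{l\le n}\chi(q_l)^{\theta/2},$$
where $q_l$ is the orbit of $q_1\in[\sigma_b^2,\sigma_b^2+\sigma_w^2]$. Letting $n\to\infty$ gives $\limsup_Nm(\theta)\le\chi(q^*)^{\theta/2}$.

On the other hand, $m(1)\ge\inf\mathbb EG\ge\sigma_w\inf\mathbb E[\phi'(z_1)|g_1|]$, which is bounded below independently of $N$. So $m(\theta)<m(1)$ for a large fixed $\theta$ and all large $N$. Convexity gives (1). ∎

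Let $d(a,a')$ be the least length $\int\|\dot\gamma\|_\gamma$ of a curve from $a$ to $a'$ in $\mathcal B$. It is comparable to $|a-a'|$. A shortest curve from $a$ to $a+v$ stays within $O(|v|)$ of $a$, so
$$d(a,a+v)=\|v\|_a\,(1+O(|v|)). \tag{6}$$
Baxendale and Stroock (1988) used eigenfunctions of $\mathcal T_\theta$ to control nearby trajectories, and Steinsaltz (1999) used weighted lengths for random maps. We write $F_n$ for a composition of $n$ independent layers.

**Result 2.** *For every $\delta>0$ there is $c_\delta>0$ such that*
$$\mathbb E\,d(F(a),F(a'))^p\le(1-c_\delta)\,m\,d(a,a')^p\qquad\text{whenever }|a-a'|\ge\delta. \tag{7}$$
*Moreover, for some $\gamma_0<1$,*
$$\mathbb E|F_n(a)-F_n(a')|^p\le Cm^n|a-a'|^p,\qquad \mathbb E\|\wedge^2A_{0,n}\|^{p/2}\le C(\gamma_0m)^n. \tag{8}$$

*Proof.* Let $\gamma:[0,1]\to\mathcal B$ be a shortest curve from $a$ to $a'\ne a$, with constant speed. By Jensen's inequality and (5),
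$$\mathbb E\,d(F(a),F(a'))^p\le\int_0^1\mathbb E\|F'(\gamma_u)\dot\gamma_u\|^p_{F(\gamma_u)}\,du=m\,d(a,a')^p .$$
Iterating gives the first bound in (8).

Suppose equality holds. Since $p>1$, the curve $F\circ\gamma$ almost surely has constant speed. By Fubini's theorem and continuity, for almost every pair $(u,u')$ its speeds at $u$ and $u'$ agree for all $(W,b)$. Take such a pair with $\gamma_u\ne\gamma_{u'}$, and take $W=rW_0$ and $b=-W\gamma_u$ with $W_0$ generic. As $r\to\infty$, the speed at $u$ diverges and the speed at $u'$ tends to zero. This is a contradiction, and compactness gives (7).

For linearly independent $v_1,v_2$, let $\mathrm{area}_a(v_1\wedge v_2)$ be the minimum of $\|v_1'\|_a\|v_2'\|_a$ over pairs with the same wedge product. It is comparable to $|v_1\wedge v_2|$. Suppose the area is one, and choose a minimizing pair of vectors of norm one. By Cauchy–Schwarz and (5),
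$$\mathbb E\,\mathrm{area}_{F(a)}\big(F'(a)v_1\wedge F'(a)v_2\big)^{p/2}\le\mathbb E\big(\|F'(a)v_1'\|_{F(a)}\|F'(a)v_2'\|_{F(a)}\big)^{p/2}<m .$$
The inequality is strict because some $W$ annihilates $v_1'$ and not $v_2'$. The triples $(a,v_1',v_2')$ lie in a compact set on which $|v_1'\wedge v_2'|\ge c$, so the bound improves to $\gamma_0m$. Iterating and summing over a basis gives the second bound in (8). ∎

The next result integrates out the last hidden layer and the readout. For $\mathbf a=(a_1,\dots,a_M)\in\mathcal B^M$, let $\varrho=\min_{i\ne k}|a_i-a_k|$. Let $h_J(\mathbf a)$ be the expectation of the Gaussian density in (2), given that layer $L$ equals $\mathbf a$, with $J_D=J\in[1,\infty]$. Thus $Z=\mathbb E\,h_{J_D}(\mathbf a^L)$.

**Result 3.** *If $\varrho>0$, then $\Sigma$ is almost surely invertible. On $\{\varrho>0\}$ the function $h_J(\mathbf a)$ is positive and continuous in $(\mathbf a,1/J)$, and for every $r>0$,*
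$$h_J(\mathbf a)\le C_r\max(\varrho,J^{-1/2})^r. \tag{9}$$

*Proof.* Consider one neuron, with pre-activations $s_i+b$, and a unit vector $\ell\in\mathbb R^M$. With $y=e^{2b}$ and $\eta_i=e^{-2s_i}$,
$$\psi:=\sum_i\ell_i\tanh(s_i+b)=\sum_i\ell_i\frac{y-\eta_i}{y+\eta_i}=\frac{P(y)}{\prod_i(y+\eta_i)} .$$
The polynomial $P$ has at most $M$ roots $y_r$, which are independent of $y$. Choose $i$ with $|\ell_i|\ge M^{-1/2}$. Then
$$|P(-\eta_i)|=2|\ell_i|\,\eta_i\prod_{k\ne i}|\eta_k-\eta_i|,\qquad\frac{|P(-\eta_i)|}{|P(y)|}\le\prod_r\Big(1+\frac{y+\eta_i}{|y-y_r|}\Big).$$
So $1/|\psi|$ is at most a variable with all moments bounded, multiplied by at most $2M$ factors of the form $|s_i-s_k|^{-1}$ or $1+|y-y_r|^{-1}$. The variable $y$ has a bounded density, and $s_i-s_k$ is Gaussian with standard deviation at least $\kappa\varrho$. Each factor therefore has a moment of order $1/2$ that is at most $C\varrho^{-1/2}$. Hölder's inequality gives $\mathbb E|\psi|^{-1/(8M)}\le C\varrho^{-C}$.

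Now take $16M$ disjoint groups of $M$ neurons. Let $\Phi_r$ be the $M\times M$ matrix of activations of group $r$, with one row per neuron. Its determinant is, in absolute value, the product of the distances from each row to the span of the earlier rows. Each distance is at least $|\psi|$, for an $\ell$ determined by the earlier rows. Since $\Sigma\succeq\kappa^2\Phi_r^T\Phi_r$ for every $r$,
$$\det\Sigma\ge\kappa^{2M}\prod_r|\det\Phi_r|^{1/(8M)},\qquad\text{so}\qquad\mathbb E\det\Sigma^{-1}\le C\varrho^{-C}.$$
The Gaussian density is thus locally bounded in $L^2$, which gives continuity. Positivity is clear.

Finally, put $\Sigma_J=\Sigma+J^{-1}\mathrm{Id}$. Then $\det\Sigma_J\ge\max(\det\Sigma,J^{-M})$, and for the closest pair $i,k$,
$$t^T\Sigma_J^{-1}t\ge\frac{(t_i-t_k)^2}{\kappa^2\|W\|^2\varrho^2+2/J}.$$
Cauchy–Schwarz and the bound $e^{-c/x}\le C_rx^r$ give (9). ∎

### 6.2 Theoretical Results on the Tilted Chain

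A state is $\zeta=(a,v)$ with $v\ne0$. Its *height* is $X=\log(D/|v|)$, and we put $V=1+X$. *Cell $y$* is the set of states with $y\le X<y+1$.

The kernel $\mathsf P$ of the tilted chain is the law of $(F(a),F'(a)v)$ weighted by $\|F'(a)v\|^p_{F(a)}/(m\|v\|_a^p)$. By (5) it has mass one, and it commutes with shifts of the height. Let $\Pi$ be $\mathsf P$ killed on entering $\{X<0\}$. We record three properties of $\mathsf P$.

*Domination.* Under $\mathsf P$, the density of $(z,g)$ is at most $Ce^{-c|z|^2-c|g|^2}$. So height increments have uniformly bounded moments of all orders, by (4). From cell $y$, the next state is a fixed function of $(z,e^{y-X}g)$, whose density obeys the same bound. Hence $\mathsf P(\zeta,\cdot)\le\nu_y$ for every $\zeta$ in cell $y$. Here the $\nu_y$ are shifts of one finite measure under which the height has all moments. Let $\mu$ be the restriction of $\sum_{y\ge0}(1+y)\nu_y$ to $\{X\ge0\}$. It gives cell $y$ a mass of at most $C(1+y)$.

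*Regeneration.* The density of $(z,g)$ is uniformly bounded below on compact subsets of $\{g\ne0\}$, and $(z,g)\mapsto(a',e',\log G)$ is a diffeomorphism. We may therefore split the kernel (Ney and Nummelin, 1987). At each step, toss an independent coin with a small probability $\beta$ of heads. On heads, $(a',e')$ is drawn from a fixed law, and the height increment is independent of it and uniform on a fixed interval. On tails, the remainder of the kernel is used.

A *block* consists of a heads step and the tails steps that follow it. Complete blocks are i.i.d., and their lengths and height oscillations have all moments. Given the coins, blocks are independent with laws depending only on their lengths. So the complete blocks read backwards from a fixed time have the same i.i.d. description.

*Diffusion.* Put $S_l=X_l-X_0$. By Result 1, $\mathbb E^{\mathsf P}e^{-\theta S_n}$ equals $(m(p+\theta)/m)^n$ times a factor that tends to one as $\theta\to0$, uniformly in $n$. So the walk has drift zero and asymptotic variance $s^2$. In particular the block sums are centered, and $s>0$ because of the uniform increments. By Donsker's theorem for the blocks, the interpolated path $\bar S=(S_{\tau n}/s\sqrt n)_{\tau\le1}$ converges to a Brownian motion $\mathsf B$, uniformly in the starting state.

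We will use that a sum of $k\ge2$ such uniform variables has a unimodal density, bounded by $C/\sqrt k$ and with Lipschitz constant at most $C/k$.

**Result 4.**

(a) *For $X(\zeta)\ge0$ and $n\ge1$, $\ \Pi^n(\zeta,\cdot)\le CV(\zeta)\,n^{-3/2}\mu$.*

(b) *There is a compact set of states, with $a$ in the interior of $\Omega$, that for every large $n$ contains a state $\zeta$ with $\Pi^n(\zeta,X\le2)\ge cn^{-3/2}$.*

(c) *For fixed $B,R>0$ and $0<\varepsilon\le\beta/20$, uniformly over starting heights in $[0,B]$,*
$$\limsup_n\,n^{3/2}\,\Pi_\zeta\Big(X_n\le B,\ \max_{\min(l,n-l)\le\varepsilon n}X_l>R\sqrt n\Big)\le C_B\sqrt\varepsilon/R .$$

(d) *Let $\Phi$ be a bounded functional that is continuous at almost every Brownian path and satisfies $\mathbb E[\Phi(\mathsf B)\mid\mathsf B_1]=0$. Then $\mathbb E^{\mathsf P}_\zeta[\Phi(\bar S)\Theta(\zeta_n)]\to0$, uniformly in $\zeta$ and in measurable $\Theta$ with $|\Theta|\le1$.*

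*Proof.* We use the classical estimate (Kozlov, 1976) that a centered i.i.d. walk of finite positive variance, started at $x\ge0$, stays nonnegative for $k$ steps with probability at most $C(1+x)/\sqrt k$.

(a) Let $k=\lfloor\beta n/8\rfloor$. Except with probability $Ce^{-cn}$, each third of $[1,n]$ contains $k$ complete blocks. Suppose the chain starts at height $x$, survives, and ends in cell $y$. Then the walk formed by its first $k$ block sums stays nonnegative. So does the backward walk formed by its last $k$ block sums, started from $y+1$. In each case the starting point is shifted by an incomplete block, which has bounded moments.

These two events are independent, with probabilities at most $C(1+x)/\sqrt n$ and $C(1+y)/\sqrt n$. Given everything else, the uniform increments of the middle third put $X_n$ in cell $y$ with probability at most $C/\sqrt n$. So cell $y$ has mass at most $C(1+x)(1+y)n^{-3/2}$. Apply this at time $n-1$ and bound the last step by $\nu_y$.

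(b) Condition the first coin to be heads. Outside an exponentially unlikely event, $S_n/\sqrt n$ has a uniformly Lipschitz density. The central limit theorem then gives $\mathsf P(|S_n|\le1)\ge c/\sqrt n$.

On this event, let $l$ be the index of the minimum of $S_0,\dots,S_{n-1}$. Start at height $1$ and perform the steps in the order $l+1,\dots,n,1,\dots,l$. The resulting path is nonnegative and ends at height at most $2$. For each fixed $l$, bound the law of step $l+1$ by $\nu_1$. The two pieces then become independent, and their concatenation is a path of the chain with heads at the junction. Summing over $l$,
$$\frac c{\sqrt n}\le\frac n\beta\int_{X\ge0}\nu_1(d\zeta)\,\Pi^{n-1}(\zeta,X\le2).$$
By (a), the complement of a large enough compact set contributes at most half of the left side.

(c) Let $\sigma$ be a centered i.i.d. walk started at $x$. Let $T_0$ be its first time below zero and $T$ its first time above $R\sqrt n/2$. The survival estimate after time $T$ and Wald's second identity give, for large $n$,
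$$\mathbb P(T\le\varepsilon n,\ T_0>k)\le\frac C{Rn}\,\mathbb E\,\sigma^2_{T\wedge T_0\wedge\lfloor\varepsilon n\rfloor}\le\frac C{Rn}\big(x^2+(1+x)\sqrt{\varepsilon n}\big).$$
Use this in place of the first or the second survival estimate in (a). The probability that some block oscillates by more than $n^{1/4}$ is smaller than any power of $n$.

(d) Run two chains, whose initial heights differ by $x$, for $k$ steps with the same coins. From the first heads on, they can share $(a,e)$ and all increments. Their heights then differ by $x$ plus a variable of bounded absolute mean. Absorbing this difference into the sum of the uniform increments shows that the laws of $\zeta_k$ differ by at most $C(1+|x|)/\sqrt k$ in total variation.

Put $\Phi_\delta(\omega)=\Phi\big(\omega_{(1-\delta)\,\cdot}/\sqrt{1-\delta}\big)$. Then $\Phi_\delta(\mathsf B)\to\Phi(\mathsf B)$ almost surely as $\delta\to0$, so it suffices to treat $\Phi_\delta$. This functional depends only on the first $n'=\lceil(1-\delta)n\rceil$ steps. Given those steps, the expectation of $\Theta(\zeta_n)$ is $\Theta'(S_{n'}/s\sqrt n)+o(1)$, where $\Theta'$ is bounded by one and has Lipschitz constant at most $C/\sqrt\delta$. By the Arzelà–Ascoli theorem, every subsequential limit has the form $\mathbb E[\Phi_\delta(\mathsf B)\Theta'(\mathsf B_{1-\delta})]$. This is zero by Brownian scaling. ∎

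### 6.3 Theoretical Results on Finitely Separated Inputs

For $a,a+v\in\mathcal B$, let $\mathsf T$ be the law of $(F(a),F(a+v)-F(a))$ weighted by
$$\frac{d(F(a),F(a+v))^p}{m\,d(a,a+v)^p}.$$
Under $\mathsf T$ heights are nonnegative, and their increments have bounded moments as in (4). By (7), $\mathsf T$ has mass at most one, and its mass is bounded away from one on each set $\{X\le x_0\}$. Write $d_l$ for the distance between the two trajectories after $l$ layers. On paths of the pair,
$$d\mathbb P=m^n(d_0/d_n)^p\,d\mathsf T. \tag{10}$$

**Result 5.** *For $n\ge1$,*
$$\mathsf T^n(\zeta,\text{cell }y)\le CV(\zeta)(1+y)\,n^{-3/2}. \tag{11}$$
*Moreover, there is $\delta_0>0$ such that $\mathbb P(\varrho(\mathbf a^L)\ge\delta_0)\ge c\,\epsilon_L$ for all large $L$.*

*Proof.* We first compare the two kernels. A step of the pair is a tangent step with $g$ replaced by
$$\tilde g_\alpha=\int_0^{g_\alpha}\frac{\phi'(z_\alpha+\kappa|v|r)}{\phi'(z_\alpha)}\,dr .$$
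We have $|(\log\phi')'|\le2$. So on $\{|z|,|g|\le|v|^{-1/8}\}$ this substitution has Jacobian $1+O(|v|^{7/8})$ and moves $g$ by $O(|v|^{3/4})$. The unweighted laws therefore differ by $O(|v|^{1/2})$ in total variation.

As functions of the new state $(a',v')$, the two weights agree up to a factor $1+O(|v|+|v'|)$, by (6). They have bounded moments under both laws. By Cauchy–Schwarz,
$$\|\mathsf T(\zeta,\cdot)-\mathsf P(\zeta,\cdot)\|\le Ce^{-X/4}. \tag{12}$$
Let $\mathsf C=\min(\mathsf T,\Pi)$ and $\mathsf R=\mathsf T-\mathsf C$. We call a step taken with $\mathsf R$ a *contact*. A second use of Cauchy–Schwarz gives
$$\mathsf RV^2+(\Pi-\mathsf C)V^2\le Ce^{-X/10}. \tag{13}$$

*Contacts are few.* Let $\mathsf G=\sum_{n\ge0}\mathsf C^n$, and let $\mathsf K=\mathsf G\mathsf R$ be the kernel to the next contact. Result 4(a) gives $\mathsf Gh\le h+CV\mu(h)$ for $h\ge0$, so $\mathsf KV^2\le CV$. Also $\mathsf K1\le\mathsf T1\le1$, and hence $\mathsf KV\le C\sqrt V$.

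Choose $x_0$ so that $\mathsf KV\le V/2$ above $x_0$. Below $x_0$ we have $\mathsf K1\le1-c$. For a large constant $C_1$ it follows that $\mathsf K(C_1+V)\le\gamma_1(C_1+V)$ everywhere, with $\gamma_1<1$. Thus
$$\mathsf K^kV\le C\gamma_1^kV .$$

*Upper bound.* Let $h$ be the indicator of cell $y$, so that $\mathsf Gh\le C(1+y)V$. Expand $\mathsf T^nh$ into the terms $\mathsf C^{n_0}\mathsf R\cdots\mathsf R\,\mathsf C^{n_k}h$ with $k$ contacts. Those with $k\ge n/2$ sum to at most $C\gamma_1^{n/2}(1+y)V$.

In every other term, some $n_i$ is at least $n/(2k+2)$. Bound that factor by Result 4(a) and sum freely over the other lengths. For $i<k$ this gives at most
$$C(k+1)^{3/2}n^{-3/2}\,(\mathsf K^iV)\,\mu\big(\mathsf R\mathsf K^{k-i-1}\mathsf Gh\big)\le C(k+1)^{3/2}n^{-3/2}\gamma_1^k(1+y)V .$$
For $i=k$ the same bound holds, with $\mu(h)$ as the last factor. Summing over $i$ and $k$ proves (11).

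Let $\rho=|a-a'|$ and $\rho_n=|F_n(a)-F_n(a')|$. By (10) and (11),
$$\mathbb P(\rho_n\ge\delta)\le C_\delta\,\rho^p(1+|\log\rho|)\,\epsilon_n,\qquad\mathbb E\rho_n^{p+1}\le C\epsilon_n. \tag{14}$$

*Lower bound for a pair.* Take the state from Result 4(b), and raise both it and the killing level by $B$. Replace $\Pi$ by $\mathsf C$ one step at a time. By Result 4(a) and (13), the mass that ends below height $B+2$ decreases by at most
$$Ce^{-B/10}\sum_{l<n}(l+1)^{-3/2}(n-l)^{-3/2}\le Ce^{-B/10}n^{-3/2}.$$
Fix $B$ large and apply (10). For each large $n$ we obtain a segment, inside a fixed compact subset of the interior of $\Omega$, whose endpoints are mapped at least $\eta$ apart with probability at least $c\,\epsilon_n$. Here $\eta>0$ is a constant.

*Lower bound for $M$ points.* Put $\delta_0=\eta/(4M)$ and divide the segment into $k$ equal parts. By (14), two consecutive grid points are mapped at least $\delta_0$ apart somewhere with probability at most $Ck^{1-p}(\log k)\,\epsilon_n$. Since $p>1$, we can fix $k$ so that this is less than half the probability above.

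On the remaining event, the distance from the image of the first endpoint goes from $0$ to at least $\eta$ in steps smaller than $\delta_0$. So some $M$ grid points have images pairwise at least $3\delta_0$ apart. The number of $M$-tuples is bounded, so one deterministic tuple has this property with probability at least $c\,\epsilon_n$. By (14) again, every configuration within a small fixed distance of that tuple has images $\delta_0$ apart with probability at least $c\,\epsilon_n/2$.

It remains to reach this neighborhood from the data. By Result 3, the covariance produced by the first layer is almost surely invertible. So the pre-activations of the second layer have a density bounded below on compact sets, and $\mathbf a^2$ lies in the neighborhood with probability at least $c$. Take $n=L-2$. ∎

### 6.4 Proof of the Main Result

Write $J=J_D$. Let $\Gamma$ be the distance from the vector of outputs to the constant vectors, and let $\bar\varrho=\max_{i,k}|a_i^L-a_k^L|$. For small $\eta>0$ and every $r>0$,
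$$\mathbb P(\Gamma>\eta\mid\mathbf a^L)\le C_{r,\eta}\,\bar\varrho^{\,r},\qquad\mathbb P(\Gamma>\eta)\le C_\eta m^L,\qquad\Gamma\le\eta\ \Rightarrow\ \mathcal L_D\ge(\sqrt{\mathcal L_0}-\eta)^2. \tag{15}$$
The first bound holds because $\Gamma\le C|w|\,\|W^{L+1}\|\,\bar\varrho$, and the second then follows from (8).

**Below the transition.** With probability at least $c/L$, all outputs are within $C/L$ of the mean target. This follows from (8) and the density of the last bias. Hence
$$\mathbb E\,e^{-J\mathcal L_D/2}\ge cL^{-1}e^{-jL\mathcal L_0/2},$$
which for $j<j_c$ is exponentially larger than $m^L$.

Now apply (15) with $\eta$ arbitrarily small. This gives the limits of $L^{-1}\log Z$ and of $\mathcal L_D$. It also shows that events exponentially unlikely under $\mathbb P$ have vanishing probability under $\mathbb P_j$. A fixed deviation of $\log\|A\|/((u'-u)L)$ from $\lambda$ is such an event, by Markov's inequality and Result 1 with small $\theta$ of both signs.

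**The partition function above the transition.** Let $j>j_c$ and $\varrho=\varrho(\mathbf a^L)$. Results 3 and 5 give $Z\ge c\,\epsilon_L$. For finite $j$, this and (15) give $\mathcal L_D\to0$.

The event $\{\varrho<J^{-1/2}\}$ contributes $o(\epsilon_L)$ to $Z$. It is empty for $j=\infty$, and for finite $j$ we split it in two.

- The part where $\bar\varrho\ge J^{-1/2}$ has probability at most $CJ^{p/2}m^L$, and there $h_J\le C_rJ^{-r/2}$ for every $r$.
- By (15) and (8), the part where $\bar\varrho<J^{-1/2}$ contributes at most $CJ^{M/2}\big(e^{-J(\sqrt{\mathcal L_0}-\eta)^2/2}+J^{(p-r)/2}m^L\big)$. Take $\eta$ small and $r$ large.

By (9) and (14), the event $\{J^{-1/2}\le\varrho\le2\delta\}$ contributes at most $C\delta\,\epsilon_L$ for every $\delta>0$. Taking $\delta=D$ completes part 1.

Now let $\delta$ be small. Let $h$ be $h_\infty$ times a continuous cutoff that is zero for $\varrho\le\delta$ and one for $\varrho\ge2\delta$. The law of the first $L$ layers under $\mathbb P_j$ is within $C\delta+o(1)$ of $\hat{\mathbb P}\propto h(\mathbf a^L)\,\mathbb P$ in total variation. It therefore suffices to prove parts 2 and 3 for $\hat{\mathbb P}$, with $\delta$ fixed.

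Put $\Delta_i^l=a_i^l-a_1^l$, $\rho_l=|\Delta_2^l|$ and $\zeta_l=(a_1^l,\Delta_2^l)$. Then
$$\hat{\mathbb P}\le C\,\mathbb Q,\qquad\mathbb Q:=\epsilon_L^{-1}\mathbf 1\{\rho_L\ge\delta\}\,\mathbb P .$$
By (10), on paths of $\zeta$ we have $\mathbb Q\le CL^{3/2}\mathbf 1\{X_L\le B\}\,\mathsf T$, with $B=\log(D/\delta)$. Fix a small $\varepsilon>0$, and let $l_0=\lfloor\varepsilon L/2\rfloor$, $l_1=\lfloor\varepsilon L\rfloor$ and $l_2=L-l_1$.

**Step 1: bounds on the height.** Applying (11) before and after time $l$ gives
$$\mathbb Q(X_l\le y)\le C_\varepsilon(1+y)^3L^{-3/2}\qquad(l_0\le l\le l_2). \tag{16}$$
By a union bound, $X_l\ge L^{1/7}$ throughout $[l_0,l_2]$, outside a set of $\mathbb Q$-mass $O(L^{-1/14})$.

By (11) and (13), a contact at step $l+1$ has mass at most $CL^{3/2}(l+1)^{-3/2}(L-l)^{-3/2}$. So outside mass $O(k^{-1/2})$, the path between times $k$ and $L-k$ uses only $\mathsf C\le\Pi$. For fixed $k$, the first and last $k+1$ heights are tight, by (11) and the moment bounds on increments. Result 4(c) now gives
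$$\limsup_L\ \mathbb Q\Big(\max_{l\le l_1\text{ or }l\ge l_2}X_l>R\sqrt L\Big)\longrightarrow0\qquad\text{as }\sqrt\varepsilon/R\to0. \tag{17}$$

**Step 2: the bulk is linear.** Suppose $Y\ge0$ depends on the first $l$ layers and $\mathbb EY^p\le Cm^l$. By (8),
$$\mathbb Q(Y>L^5\rho_l)\le CL^{3/2}m^{-l}\,\mathbb E[\rho_l^p;\,Y>L^5\rho_l]\le CL^{-7/2}.$$
Take Jacobians along $x_1$. By Results 1 and 2 and a union bound, outside mass $o(1)$ each of
$$|\Delta_i^l|,\qquad\|W^l\|\,|\Delta_i^{l-1}|,\qquad\rho_k\|A_{k,l}\|,\qquad\gamma_0^{-(l-k)/p}\rho_k\|\wedge^2A_{k,l}\|^{1/2} \tag{18}$$
is at most $L^5\rho_l$, for all $i$ and all $k\le l\le L$.

Taylor's formula then gives $\Delta_i^l=A_{l-1,l}\Delta_i^{l-1}+O(L^{10}\rho_l^2)$. Propagating the errors with (18) and using Step 1, we obtain
$$\Delta_i^l=A_{k,l}\Delta_i^k+O\big(L^{16}e^{-L^{1/7}}\rho_l\big)\qquad(l_0\le k\le l\le l_2). \tag{19}$$
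With $i=2$ this gives $\|A_{k,l}\|\ge\rho_l/(2\rho_k)$. Hence, in the same range,
$$\log\|A_{k,l}\|=X_k-X_l+O(\log L). \tag{20}$$

Let $c_i=\Delta_i^{l_1}\cdot\Delta_2^{l_1}/\rho_{l_1}^2$. Use (19) on $[l_0,l_1]$ together with the last bound in (18). This shows that $|\Delta_i^{l_1}-c_i\Delta_2^{l_1}|\le L^Ce^{-L^{1/7}}\rho_{l_1}$. Then (19) on $[l_1,l_2]$ gives, for large $L$,
$$|\Delta_i^{l_2}-c_i\Delta_2^{l_2}|\le e^{-L^{1/8}}\rho_{l_2}. \tag{21}$$

Feed the points $a_1^{l_2}+c_i\Delta_2^{l_2}$ through layers $l_2+1,\dots,L$, and let $\tilde h$ be the value of $h$ at the result. Inputs 1 and 2 are unchanged, so both $h$ and $\tilde h$ vanish unless $\rho_L\ge\delta$. By (8), the probability that (21) holds and some final point moves by more than $1/L$ is at most $CL^pe^{-pL^{1/8}}m^L$. Since $h$ is uniformly continuous, $\mathbb E|h-\tilde h|=o(\epsilon_L)$.

We may therefore replace $h$ by $\tilde h$. The new weight depends on layers $l_1+1,\dots,l_2$ only through $\zeta_{l_2}$.

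**Step 3: the excursion.** Restrict the measure $\epsilon_L^{-1}\tilde h\,\mathbb P$ to the event that $X_{l_1},X_{l_2}\in[\sqrt L/R,\,R\sqrt L]$ and that $X\ge L^{1/7}$ between these times. By Step 1, the discarded mass is small when $R$ and $L$ are large. Write $\pi$ for the first $l_1$ layers. By (10), what remains has the form
$$\alpha(d\pi)\ \mathsf T_{\zeta_{l_1}}(d\zeta_{l_1+1}\cdots d\zeta_{l_2})\ \mathbf 1\{\min X\ge L^{1/7}\}\ \Theta(\pi,\zeta_{l_2}), \tag{22}$$
where, on the allowed heights,
$$\alpha=\sqrt L\,m^{-l_1}d_{l_1}^p\,\mathbb P,\qquad\Theta=L\,m^{-(L-l_2)}d_{l_2}^{-p}\,\mathbb E[\tilde h\mid\pi,\zeta_{l_2}].$$
By (11), the mass of $\alpha$ and the supremum of $\Theta$ are bounded independently of $L$. By (12), replacing $\mathsf T$ by $\mathsf P$ in (22) changes the measure by $o(1)$.

Let $H$ be a bounded continuous functional of paths on $[\varepsilon,1-\varepsilon]$. Let $\bar H(x,y)$ be its mean under the Brownian bridge from $x$ to $y$ conditioned to stay positive. For $x>0$ and a path $\omega$ started at zero, put
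$$\Phi_x(\omega)=\mathbf 1\{\min(x+\omega)>0\}\,\big[H(x+\omega)-\bar H(x,x+\omega_{1-\varepsilon})\big].$$
After rescaling time, $\Phi_x$ satisfies the hypothesis of Result 4(d). It is jointly continuous in $(x,\omega)$ at almost every $\omega$. So the conclusion holds uniformly for $x$ in compact subsets of $(0,\infty)$, and it is unaffected by the barrier $L^{1/7}=o(\sqrt L)$.

Write $\bar X_\tau=X_{\tau L}/(s\sqrt L)$, interpolated linearly. Integrating against $\alpha$ and letting $R\to\infty$ gives
$$\hat{\mathbb E}\big[H(\bar X)-\bar H(\bar X_\varepsilon,\bar X_{1-\varepsilon})\big]\to0 .$$
On $[\varepsilon,1-\varepsilon]$ the path is thus asymptotically a mixture of positive Brownian bridges. By (17), its endpoints and its maximum outside this interval vanish in probability when $L\to\infty$ and then $\varepsilon\to0$.

Positive Brownian bridges are three-dimensional Bessel bridges. Their laws are continuous in the endpoints and the duration, and the one from $0$ to $0$ in unit time is $\mathbf e$ (Revuz and Yor, 1999, Chapters XI and XII). Hence $\bar X\Rightarrow\mathbf e$.

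The labels 1 and 2 were arbitrary. So the first bound in (18) shows that the logarithmic distances of all pairs agree up to $O(\log L)$. This proves part 2. Part 3 follows from (20) and the last bound in (18), since the second singular value of $A$ is $\|\wedge^2A\|/\|A\|$. ∎

*Proof of Corollary 1.* Up to $o(1)$, the measure (22) is bounded by a constant times a mixture of laws of the tilted chain. The law of large numbers for its blocks holds uniformly in the starting state, so it transfers to the layers in $[l_1,l_2]$. Let $R\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. ∎
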